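# Fictitious Play Can Fail Robustly in Games and in Smooth Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider classical fictitious play, in which players simultaneously best respond to the empirical distribution of their opponent's past actions. The standard examples in which it has linear regret rely on an exact symmetry between the players. We show that no such coincidence is needed. For every $\epsilon>0$, we construct an open set of two-player games with payoffs in $(0,1)$ in which every fictitious play, from every first move, gives both players a long-run payoff of at most $\epsilon$. Yet each player has an action that guarantees $1-\epsilon$.

We apply the construction to auctions. Roughgarden, Syrgkanis and Tardos asked whether fictitious play has vanishing regret in smooth auctions, and whether its welfare is approximately optimal. We answer both questions negatively, on an open set of valuations. In a $(1-o(1),1)$-smooth simultaneous first-price auction with $M$ items and two submodular bidders, fictitious play started from zero bids obtains only an $\widetilde O(1/M)$ fraction of the optimal welfare.

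## 1 Introduction

Efficiency guarantees for games are most convincing when they hold for players who learn. Such guarantees are well understood for learning rules with vanishing regret. In this paper, we ask whether they extend to fictitious play [3], at least when payoffs are in general position.

**Fictitious play.** Two players repeatedly play a finite game. Player $i$ receives $u_i(a,b)$ when she plays $a$ and her opponent $-i$ plays $b$. The first actions are arbitrary. Afterwards, the players simultaneously choose
$$a_i^{t+1}\in\arg\max_a\sum_{s=1}^t u_i(a,a_{-i}^s).$$
The *regret* of player $i$ after $T$ rounds is $\max_a\sum_{t\le T}[u_i(a,a^t_{-i})-u_i(a_i^t,a^t_{-i})]$.

The regret is $o(T)$ whenever the frequency of switches between actions tends to zero [7, 11]. It can be linear when two symmetric players always switch together and so never coordinate [6, 19]. However, a small asymmetry in payoffs accumulates from round to round, and one expects it to push the players out of step. It is therefore natural to hope that fictitious play has vanishing regret in almost every game.

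### 1.1 The Main Result

We show that this hope fails, with essentially the largest possible regret.

**Informal Theorem 1** *For every $\epsilon>0$, there is a nonempty open set of two-player games with payoffs in $(0,1)$ with the following properties. Each player has an action that guarantees $1-\epsilon$. In every fictitious play, both players have long-run average payoff at most $\epsilon$.*

The formal statement is Theorem 2. It holds for all first actions and all ways of breaking ties.

In our games, the players spend most rounds cycling through $n$ hiding places. Each moves to the place that the other has visited least, so they always collide. The remaining rounds keep them in step. A player is brought to a near tie between two actions, so that her choice reveals the sign of an accumulated error. Her opponent then plays a short sequence of actions that reduces the error.

There are two obstacles. First, the actions used for corrections accumulate errors themselves. We handle this with a cycle of modules that service one another. Second, corrections must be able to change the frequency of every action while barely affecting cumulative payoffs. We achieve this with chains of actions whose effects decrease geometrically. All of this behavior arises from best responses in one fixed game.

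### 1.2 Application to Auctions

**Definition 1 ([16])** *An auction is $(\lambda,\mu)$-smooth on a set of valuation profiles if, for each profile in the set, there are random bids $b_i^*$ such that every bid profile $\boldsymbol b$ satisfies*
$$\sum_i\mathbb E[u_i(b_i^*,\boldsymbol b_{-i})]\ge\lambda\,\mathrm{Opt}-\mu\,\mathrm{Rev}(\boldsymbol b).$$

Here $\mathrm{Opt}$ is the optimal welfare and $\mathrm{Rev}$ is the revenue. In a $(\lambda,1)$-smooth auction, bidders with vanishing regret attain long-run welfare at least $\lambda\,\mathrm{Opt}$.

Roughgarden, Syrgkanis and Tardos [14, Section 9.4] asked whether fictitious play has vanishing regret in smooth auctions, and whether its average welfare is close to optimal. Motivated by this, Nguyễn [12] studied the welfare of a perturbed variant in which players respond to values instead of utilities. We settle both questions for the original dynamic.

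**Informal Theorem 2** *For arbitrarily large $M$, there is a simultaneous first-price auction with $M$ items, two bidders and discrete bids, together with an open set of submodular valuation profiles on which it is $(1-\widetilde O(1/M),1)$-smooth. On this set, fictitious play started from zero bids has linear regret and long-run welfare $\widetilde O(1/M)\cdot\mathrm{Opt}$.*

The formal statement is Theorem 3.

### 1.3 Related Work

**Regret of Fictitious Play.** The miscoordination examples are due to Fudenberg and Kreps [6] and Young [19]. Our hiding cycle is a version of them with many actions. Fudenberg and Levine [7] and Monderer, Samet and Sela [11] proved that infrequent switching implies vanishing regret. Continuous-time fictitious play always has vanishing regret [11, 17, 13]. We know of no earlier open set of games with linear regret in discrete time.

**Convergence.** Shapley [15] showed that beliefs can cycle, and Goldberg et al. [8] showed that they can stay far from equilibrium. Slow convergence in zero-sum games is established in [4, 18, 1]. Heymann and Mertikopoulos [10] and Heymann [9] study convergence in first-price auctions. These works concern beliefs, whereas welfare depends on the action profiles actually played.

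**Techniques.** Bounding an accumulated error by one-bit feedback is the principle of sigma-delta quantization [5]. Copying a bit, using it, and undoing the copies follows Bennett [2], although our last step erases two copies simultaneously. Extra actions that load initial scores are also used by Wang [18].

### 1.4 Organization

Section 2 fixes notation. Section 3 gives a stability criterion and the main construction. Section 4 proves the result for games, and Section 5 the result for auctions.

## 2 Preliminaries

A *score process* is given by matrices $A_1,A_2$ and initial score vectors $U_1^0,U_2^0$. In each round, each player plays an action of maximum score. Player $i$ then adds to her scores the column of $A_i$ indexed by her opponent's action. Fictitious play is a score process from its second round on.

The process is *$\zeta$-perturbed* if arbitrary vectors of sup-norm at most $\zeta$ are added to the initial scores and to every update.

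We write $e_a$ for the unit vector of action $a$. Throughout, $n$ is a sufficiently large power of two, and the constants in $O(\cdot)$ are absolute.

## 3 Framework of Self-Correcting Play

### 3.1 Stability of Schedules

Both players have an action set $\mathcal A$ of size $N$. A *schedule* of period $P$ consists of tests and runs. A *test* $k$ has a tester (one of the players), its own round, and two actions $a_k^+,a_k^-$. For every vector $\sigma$ of signs, one per test, there is a *run* of $P$ action profiles. In the round of test $k$, the tester plays $a_k^{\sigma_k}$. Every other move depends only on the signs of earlier tests.

We impose four conditions on each player. We omit her index, let $k,j$ range over her tests, and put $d_k=e_{a_k^+}-e_{a_k^-}$.

- **(S1)** Along every run, with unperturbed scores starting at $U^0$, her prescribed action exceeds all others by at least $1/2$. At her test $k$, this means that both $a_k^\pm$ exceed all remaining actions by $1/2$; moreover $|\langle d_k,U\rangle|\le\Delta$.
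- **(S2)** The vector counting the opponent's actions in a run has the form $\nu+\sum_k\sigma_kc_k$, where $A\nu=0$.
- **(S3)** The pairs $\{a_k^+,a_k^-\}$ form a spanning tree of $\mathcal A$. The $c_k$ form a basis of the vectors with coordinate sum zero.
- **(S4)** Let $G_{kj}=-\langle d_k,Ac_j\rangle$, and call $j$ *strong* if $Ac_j\ne0$ and *weak* otherwise. There are radii $\rho_j>2$ for the strong tests such that, with sums over strong tests,
$$G_{kk}(\rho_k-2)>\Delta+\sum_{j\ne k}|G_{kj}|\rho_j\quad\text{for strong }k,\tag{1}$$
$$\Delta+\sum_j|G_{kj}|\rho_j\le\Gamma:=\frac1{20N}\quad\text{for all }k.\tag{2}$$

**Lemma 1** *Under (S1)–(S4), there are matrices $A_i'$ arbitrarily close to $A_i$, and $\zeta>0$, such that every $\zeta$-perturbed score process for $(A_i',U_i^0)$ is a concatenation of runs.*

*Proof* Fix a player. By (S3), there is a matrix $B$ that annihilates $\nu$ and the strong $c_j$, and satisfies $\langle d_k,Bc_j\rangle=-\mathbf 1[k=j]$ for weak $j$. Let $A'=A+\eta B$ with $0<\eta\le\Gamma/2$. The corresponding matrix $G'$ is $G$ with $\eta$ added to the diagonal entries of the weak tests.

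Give the weak tests radius $2+2\Gamma/\eta$. Then (1) holds for $G'$ and all tests, with a slack $\gamma>0$ independent of $\eta$. Moreover,
$$\sum_j|G'_{kj}|\rho_j\le4\Gamma.\tag{3}$$
By diagonal dominance, $G'$ is invertible. Hence every score vector has a unique representation $U^0+A'\sum_jx_jc_j+b\mathbf 1$. We show by induction that $|x_k|\le\rho_k$ for all $k$ at the start of each period. Initially $x=0$, if we count the initial perturbation as part of the first period.

Choose $\eta$, and then $\zeta$, so small that within one period $\eta B$ and the perturbations change any score difference by less than $\min\{\gamma,1/5\}$. Summing (3) along paths of the tree shows that $A'\sum_jx_jc_j$ changes any score difference by at most $4N\Gamma=1/5$. By (S1), the period is therefore a run, with some signs $\sigma$.

At test $k$, the difference $\langle d_k,U\rangle$ is within less than $\Delta+\gamma$ of $-(G'x)_k$. So (1) gives $\sigma_k=-\operatorname{sign}(x_k)$ whenever $|x_k|>\rho_k-2$. By (S2), the period replaces $x_k$ by $x_k+\sigma_k+y_k$, where $y$ is a fixed linear function of the perturbations. For small $\zeta$ we have $|y_k|\le1$, so the new value lies in $[-\rho_k,\rho_k]$. $\square$

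### 3.2 Construction

Let $D=n^2$ and $\varepsilon=n^{-6}$.

**Signals.** We use a finite set of coordinates called *signals*, and write $[S]$ for the unit vector of signal $S$. Every action has an *emission*, a vector indexed by the signals. Each player holds her own signal vector, and after each round adds to it the emission of her opponent's action. Her scores will be affine functions of this vector and of the round number. This determines $A_i$ and $U_i^0$.

There are $Q$ *modules* $X\in\mathbb Z_Q$, where $Q$ is a constant chosen below. Each module has its own signals and its own *block* of actions, and all blocks are built identically. The *bounded signals* of a module are:

- a power $\Pi$;
- positions $Z_1,\dots,Z_{53}$;
- two wheels, $(E_g)_{g\in\mathbb Z_n}$ and $(F_g)_{g\in\mathbb Z_{n+1}}$;
- messages $\bar m,\bar p,\bar q,\bar r$.

Its other signals are the *counters* $\Theta,H_1,\dots,H_n$. Using the signals of module $X$, put
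$$I_{X,k}=D[\Pi]+[Z_1]+[E_k]+[F_k].$$
The two wheels distinguish all $k\in\{0,\dots,D\}$. Both players start with the signal vector $I_{0,0}$.

**Core actions.** Block $X$ contains the following actions, with $1\le s\le52$ and $1\le j\le n$.

| Action | Emission |
|---|---|
| $\mathsf{fill}_s$ | $0$ |
| $\mathsf{wait}_s$ | $\frac12([Z_{s+1}]-[Z_s])$ |
| $\mathsf{next}_s$ | $[Z_{s+1}]-[Z_s]$, plus $\frac12[\bar m]$ if $s\in\{1,5,25,29\}$ |
| $m,\ p^\pm,\ q^\pm,\ r^\pm$ | $-[\bar m],\ \pm[\bar p],\ \pm[\bar q],\ \pm[\bar r]$ |
| $\mathsf{turn}^E_g,\ \mathsf{turn}^F_g$ | $[E_{g+1}]-[E_g],\ [F_{g+1}]-[F_g]$ |
| $h_j$ | $[\Theta]+n[H_j]$, plus $[Z_1]-[Z_{53}]$ if $j=n$ |
| $\mathsf{ramp}_X$ | $(I_{X+1,0}-I_{X,D})/D$ |

**Adjusters and relations.** For every signal $S$ of the module, the block also contains a sequence of *adjusters*, which emit multiples of $[S]$.

- If $S=H_j$, the multiples are $v,v$ for $v=\varepsilon,2\varepsilon,4\varepsilon,\dots,n$.
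- Otherwise they are $v,-v,v$ for $v=\varepsilon,-2\varepsilon,4\varepsilon,\dots$, ending with $|v|=1$. For $\Theta$, we append $2n$ more terms of magnitude one, continuing to alternate signs.

The first adjuster of each sequence is *basic*. A block has $N_0=O(n\log n)$ actions, and $\mathcal A$ is the union of the blocks.

Every action $x$ has a *relation*: two disjoint lists $L^+(x),L^-(x)$ without repetitions, where $L^+(x)$ begins with $x$. Unless specified, $L^-(x)$ is empty.

- If $x$ is basic, then $L^+(x)=(x)$.
- If $x$ is another adjuster of $H_j$, then $L^+(x)=(x)$, and $L^-(x)$ consists of the preceding one or two adjusters with the same total emission as $x$.
- For any other adjuster, $L^+(x)$ also contains one or two of the three preceding adjusters, chosen to cancel the emission of $x$.
- For a core action, $L^+(x)$ also contains one cancelling adjuster for each signal, other than the $H_j$, on which $x$ emits. Different actions $h_j$ use different adjusters of $\Theta$. The list $L^-(h_j)$ is one adjuster emitting $n[H_j]$.

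All lists have length at most nine. For nonbasic $x$, the two lists have the same total emission, and it vanishes outside the $H_j$. The relation of an action of block $X$ involves only blocks $X$ and $X+1$.

Every action occurs in $O(1)$ relations. We can therefore color the actions of a block with $O(1)$ colors so that actions of the same color have disjoint relations. We reserve one color for the basic actions, and use the same coloring in every block.

**Assignment of tests.** To each triple consisting of a player, a role (*tester* or *corrector*) and a color, assign a different *offset* from $10,10^2,10^3,\dots$. Let $\mathcal O_i$ be the set of offsets of player $i$. Let $Q$ be the least prime exceeding ten times the largest offset.

Each module performs iterations $k=0,\dots,D-1$. An iteration contains two *exchanges*. In exchange $i$, player $i$ is the tester and her opponent is the corrector.

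Number the actions of a block $x_1,\dots,x_{N_0}$. Let $\tau_1$ be the transposition of $m$ and $\mathsf{fill}_7$, and $\tau_2$ that of $m$ and $\mathsf{fill}_{31}$. For $1\le k\le N_0$, exchange $i$ of iteration $k$ in module $X$ is assigned:

- for the corrector, the copy $x$ of $x_k$ in block $X+o$;
- for the tester, the copy $a$ of $\tau_i(x_k)$ in block $X+o'$.

In each case, the offset is that of the player, her role and the color of her action. We call the members of $L^\pm(x)$ and $L^+(a)$ *foreign* actions. All other exchanges are *blank*. In module $0$, we also make blank the two exchanges in which $a$ would be a copy of $m$.

**Runs.** A run executes modules $0,\dots,Q-1$ in order. After the iterations of module $X$, both players play $\mathsf{ramp}_X$ for $D$ rounds.

An iteration has 53 slots. An ordinary slot $s$ lasts two rounds. Its *speaker* plays a content action and then $\mathsf{next}_s$, while the *listener* plays $\mathsf{wait}_s$ twice. A speaker with no content plays $\mathsf{fill}_s$. In the *joint* slots 24 and 48, both players play a content action and then $\mathsf{next}_s$.

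Exchange 1 occupies slots 1–24. Its first round is a test between $a$ and $m$, whose sign we denote here by $\sigma$.

| Slot | Speaker | Content |
|---|---|---|
| 1 | tester | $a$ if $\sigma=+$, and $m$ if $\sigma=-$ |
| 2, 3 | corrector | $p^\sigma$, $q^\sigma$ |
| 4 | tester | $r^\sigma$ |
| 5 | tester | whichever of $a,m$ was not played in slot 1 |
| 6 | corrector | $p^{-\sigma}$ |
| 7–15 | corrector | the list $L^\sigma(x)$ |
| 16–23 | tester | the list $L^+(a)$ without $a$ |
| 24 | both | $r^{-\sigma}$ (tester) and $q^{-\sigma}$ (corrector) |

A blank exchange has no test. It follows the table with $\sigma=-$ and with all foreign actions omitted. Exchange 2 is the same, with slot numbers increased by 24.

In slots 49 and 50, players 1 and 2 respectively speak $\mathsf{turn}^E_k$. In slots 51 and 52, they speak $\mathsf{turn}^F_k$. Slot 53 lasts $n$ rounds, in which both play $h_1,\dots,h_n$. Thus $P=QD(n+105)$.

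Call the emission of a basic action a *stray* when the action is played as the head of its own relation. Each signal of a player receives at most two strays per run. Ignoring strays, the following facts hold by inspection during the iterations of module $X$.

- **(F1)** The power of $X$ is $D$. Its position vector is $[Z_s]$ throughout slot $s$, except that the speaker of an ordinary slot holds $\frac12([Z_s]+[Z_{s+1}])$ in the second round. During the exchanges of iteration $k$, both wheels are at $k$. Messages vanish outside exchanges.
- **(F2)** The bounded signals of the other modules are zero before and after each exchange, and are $O(1)$ within it. Their counters $\Theta$ change by $O(1)$ within an exchange and are restored by its end. At the start of an exchange, no signal depends on earlier signs.

**Scores.** Fix player $i$ and an action $h_j$ of module $X$. Let $n^3\beta_Y$ be the total emission, without strays, that she receives on its counter $H_j$ during module $Y$. Then $\beta_X=1$, and $\beta_Y=O(n^{-2})$ for $Y\neq X$. Put
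$$\xi_j=\sum_Y\beta_Y\Theta_Y-H_j.$$
The counter $\Theta_Y$ grows by $n^3$ during module $Y$. So, ignoring strays, $\xi_j$ vanishes between modules and is always $O(n)$.

The *cast* of a player in module $X$ consists of the actions to which the next table gives a *local score*. Exchange rows apply to the player in the corresponding role, with slots shifted by 24 in exchange 2. A foreign action is written with the iteration $k$ that uses it, and
$$\alpha_k=200(E_k+F_k-2\Pi/D).$$

| Action | Local score |
|---|---|
| listener's $\mathsf{wait}_s$, speaker's $\mathsf{fill}_s$ (ordinary slot); $\mathsf{next}_s$ (joint slot) | $101Z_s$ |
| speaker's $\mathsf{next}_s$ (ordinary slot) | $90(Z_s+Z_{s+1})$ |
| $m$ | $102(Z_1+Z_5)+2\bar p$ |
| tested action $a$ | $102(Z_1+Z_5)+\alpha_k$ |
| other member of $L^+(a)$, in slot $s$ | $102Z_s+\alpha_k$ |
| member of $L^\pm(x)$, in slot $s$ | $100Z_s\pm2\bar r+\alpha_k$ |
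| $p^\pm$ | $100(Z_2+Z_6)\pm2(2\bar m-\bar r)$ |
| $q^\pm$ | $100(Z_3+Z_{24})\pm2(2\bar m-\bar r)$ |
| $r^\pm$ | $100(Z_4+Z_{24})\pm2(2\bar p-\bar q)$ |
| $\mathsf{turn}^E_g$ of player $i$ | $102Z_{48+i}+200(E_{g+i-1}-\Pi/D)$ |
| $\mathsf{turn}^F_g$ of player $i$ | $102Z_{50+i}+200(F_{g+i-1}-\Pi/D)$ |
| $h_j$ | $102Z_{53}+\xi_j-(j-1)\Pi/D$ |
| $\mathsf{ramp}_X$ | $106Z_1+\alpha_D$ |
| $\mathsf{ramp}_{X-1}$ | $0$ |

By the coloring and the offsets, a player uses each foreign action in at most one list per module. The table is therefore unambiguous.

The *base score* of an action is the sum of $200\Pi_X$ plus its local score, over the modules $X$ whose cast contains it. Let $W=O(1)$ bound the sum of the absolute coefficients of any base score.

Finally, consider a test in which $x$ is the basic adjuster of a signal $S$. The tested action $a$ is then also basic. We add a *sensor term* to the tester's score of $a$.

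- If $S$ is bounded, the term is $-10W\cdot S$.
- If $S$ is a counter, the term is $-n^{-4}(S-\widehat S(t))$. Here $\widehat S$ is the affine function of the round number that agrees with $S$ at this test and has the same growth as $S$ over a run, both computed without strays. Since $S=O(n^3)$, this term is $O(1/n)$ throughout a run.

### 3.3 Analysis

Strays change every score by $O(\varepsilon)$, so we ignore them until we evaluate the tests.

**Lemma 2** *During the iterations of module $X$, every action in a player's cast has score $200D$ plus its local score, up to $O(1/n)$. At a test, this is exact for the two tested actions. Every action outside the cast has score at most $O(n)$.*

*Proof* The last claim follows from (F2) and $\xi_j=O(n)$. Note that the sensor term for $\Pi_X$ is negative.

Player $i$ receives foreign emissions only on signals of modules $Y=X+o''+e$, with $o''\in\mathcal O_{-i}$ and $e\in\{0,1\}$. Her cast in any module $Y$ lies in blocks within distance one of $Y+o$, for $o\in\mathcal O_i\cup\{0\}$.

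Suppose an action lies in her casts of both $X$ and such a $Y$. Then $o-o'-o''$ is within distance three of zero modulo $Q$, for some $o,o'\in\mathcal O_i\cup\{0\}$. By the choice of $Q$ and the offsets, $o=o'+o''$. This is impossible, since $o''$ is a power of ten different from $o$ and $o'$.

Hence every other module contributing to the base score of a cast member receives no emissions. Its contribution is zero, apart from $O(n^{-2})$ in $\xi_j$ due to fluctuations of the counters $\Theta_Y$. These fluctuations vanish at tests.

It remains to consider sensor terms. Suppose the sensor of a cast member was defined in module $X_0$, with tester offset $o_T$ and corrector offset $o_C$. The action lies in block $X_0+o_T$ and reads a signal of module $X_0+o_C$. If that module is $X$ or receives foreign emissions, the same arithmetic gives
$$o+o_C=o_T+o''\quad\text{for some }o\in\mathcal O_i,\ o''\in\mathcal O_{-i}\cup\{0\}.$$
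This forces $o''=o_C$. That offset belongs to the basic color, so the emissions are strays. Thus the sensor term of a bounded signal vanishes. The sensor term of a counter is $O(1/n)$, and it vanishes at the only test of its action. $\square$

**Lemma 3** *Condition (S1) holds with margin $1-O(1/n)$ and $\Delta=O(\varepsilon)$.*

*Proof* During the iterations, it suffices by Lemma 2 to compare local scores. Message terms have magnitude at most six, and an action whose wheel condition fails loses at least 200.

**Case 1: the listener of an ordinary slot.** The action $\mathsf{wait}_s$ has 101, and all others have at most 90.

**Case 2: the speaker's second round in an ordinary slot.** The action $\mathsf{next}_s$ has 90. No other action has weight on both $Z_s$ and $Z_{s+1}$, so all others have less than 60.

**Case 3: a content round.** The default action, $\mathsf{fill}_s$ or the joint $\mathsf{next}_s$, has 101. Only the contents of this slot can compete with it.

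- In slot 1, messages vanish, and $a$ and $m$ tie at 102.
- In slots 2 and 3, the corrector holds $(2\bar m,\bar r)=(\sigma,0)$. So $p^\sigma$, respectively $q^\sigma$, has 102 and its opposite has 98.
- In slots 4 and 5, the tester holds $(\bar p,\bar q)=(\sigma,\sigma)$. In slot 4, $r^\sigma$ has 102 and its opposite has 98. In slot 5, $m$ has $102+2\sigma$ and $a$ has 102.
- In slots 6–15 and 24, the corrector holds $(0,\sigma)$. In slot 24, the tester holds $(0,\sigma)$. Prescribed contents have 102, and contents of the opposite sign have 98.
- In slots 16–23 and 49–52, the prescribed content has 102.

If no content is prescribed, the default wins. The same computation covers blank exchanges.

**Case 4: the second round of a joint slot.** All messages vanish. So $\mathsf{next}_s$ has 101 and the contents have 100.

**Case 5: round $t$ of slot 53.** Up to $O(n^{-2})$, action $h_j$ has $102+t-j-n\mathbf 1[j<t]$. This is 102 for $j=t$ and at most 101 otherwise. The remaining actions have at most 90.

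**Case 6: the ramp.** The bounded signals move along the segment from $I_{X,D}$ to $I_{X+1,0}$, and all $\xi_j$ vanish. Sensor terms are at most $O(1/n)$, and we omit them. At the first endpoint, $\mathsf{ramp}_X$ has local score 106 and all others have at most 102. Its total score is at least $200D$ on the whole segment.

No foreign action belongs to iteration $0$ or $D$. Foreign actions therefore score at most $200D-98$ at both endpoints. Every remaining action other than $\mathsf{ramp}_X$ scores at most $200D+106$ at one endpoint and at most zero at the other. At the intermediate rounds, it scores at most $(1-1/D)(200D+106)\le200D-94$.

Restoring the strays turns the ties at tests into differences of $O(\varepsilon)$. $\square$

**Lemma 4** *After a change of $O(\varepsilon)$ in the scores along each run, conditions (S1)–(S4) hold.*

*Proof* **(S2).** In an exchange, the tester plays the same multiset of actions for both signs. So does the corrector, outside the nine slots that carry $L^\sigma(x)$. Let $y_1^\pm,\dots,y_9^\pm$ be the two lists padded with the fillers of these slots. The counts have the required form, with
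$$2c_k=\sum_{s=1}^9(e_{y_s^+}-e_{y_s^-}).\tag{4}$$
Without strays, all scores return to their initial values after a run. Hence $A\nu=O(\varepsilon)$. Subtract $A\nu/P$ from every column of $A$. This gives $A\nu=0$, preserves Lemma 3, and does not change $Ac_k$.

**(S3).** Consider player 1; the other case is the same. First include the exchange that we made blank in module 0. Every action is then tested once, against the action $m$ of some module. The actions $m$ are joined at a fixed nonzero offset, so they form a single cycle because $Q$ is prime. The omitted test removes one edge of this cycle and leaves a spanning tree.

For a filler $x$, equation (4) reads $2c_k=e_x-e_{\mathsf{fill}_7}$, where $\mathsf{fill}_7$ belongs to the module performing the test. These relations also join the actions $\mathsf{fill}_7$ in a single cycle, from which one edge is omitted. So the unit vectors of all fillers are congruent modulo the span of the $c_k$.

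By (4) and induction along the sequences, every adjuster is congruent to a filler. The same then holds for every core action. The $N-1$ vectors $c_k$ thus span a space of dimension $N-1$, and each has coordinate sum zero.

**(S4).** If $x$ is nonbasic, its lists have equal emissions and $Ac_k=0$. If $x$ is the basic adjuster of $S$, then $Ac_k$ is $\varepsilon/2$ times the vector of coefficients of $S$ in the scores. So there is one strong test per signal.

The base scores of $m$ and of basic actions involve only bounded signals. For the test of a bounded signal, it follows that $G_{kk}\ge4W\varepsilon$. For the test of a counter, $G_{kk}=n^{-4}\varepsilon/2$. In both cases, the other nonzero entries of row $k$ belong to bounded signals, and their absolute values sum to at most $W\varepsilon$.

Since $\Delta=O(\varepsilon)$, inequality (1) holds with a large constant radius for bounded signals and a radius $O(n^4)$ for counters. Every row of $G$ has absolute sum $O(\varepsilon)$. The left side of (2) is therefore $O(n^{-2})$, whereas $N=O(n\log n)$. $\square$

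**Theorem 1** *There are an action set of size $n\le N=O(n\log n)$, matrices $A_1,A_2,\ell$, initial scores $U_i^0$ with entries $O(n^2)$, a period $P=\Theta(n^3)$ and $\zeta>0$ with the following properties.*

1. *Entrywise, $A_i=-n\ell+O(1)$. The entries of $\ell$ lie in $\{0,1/n,2/n,4/n,\dots,1\}$, and each column has at most one nonzero entry.*
2. *The maximum of $U_i^0$ is zero. It is attained at an action $a_i^*$ whose row in $A_i$ has all entries at least one.*
3. *In each period of every $\zeta$-perturbed score process, in all but $O(n^2)$ rounds, both players switch to a common action $h$ with $\ell(h,h)=1$.*
4. *In each such period, every action is played $O(n^2)$ times. For every $a$, actions $b$ with $\ell(a,b)>0$ are played $O(n^2)$ times in total.*

*Proof* Apply Lemmas 4 and 1. Let $n\ell(h_j,b)$ be the emission of $b$ on the counter $H_j$ of $h_j$ when this emission is at least one. Let all other entries of $\ell$ be zero. All other contributions to the matrices are $O(1)$, which gives property 1.

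The first action of a run is not an action $h_j$. So property 2 holds after adding constants to all entries of $A_i$ and of $U_i^0$, which does not affect play. Properties 3 and 4 hold in every run by inspection. $\square$

## 4 Fictitious Play in an Open Set of Games

We now remove the need for special initial scores. The first two actions can corrupt at most two of three copies of the construction. The players will identify an intact copy and start it at the same time.

**Theorem 2** *There is a two-player game with $O(n^3)$ actions and payoffs in $(0,1)$ such that every sufficiently close game has the following properties. Each player has an action that guarantees $1-O(1/n)$. In every fictitious play,*
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}u_i(a_i^t,a_{-i}^t)=O(1/n)\qquad(i=1,2),$$
*and both players switch actions in all but an $O(1/n)$ fraction of the rounds in the long run.*

*Proof* Let $T_0\in[P,2P]$ be a prime. Every action will have a *type* $(c,j)$, with label $c\in\{1,2,3\}$ and mark $j\in\{0,1,2,3\}$. The *view* of a player is the empirical distribution of her opponent's types. Its *denominator* is the least common denominator of its entries.

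**Protocol.** From any two initial types, we prescribe the following replies.

- To a point mass on $(c,j)$, reply $(c,(j+1)\bmod3)$.
- Otherwise, up to round $T_0$, take the lexicographically last type $(c,j)$ in the view if its denominator is 5, and the first type if not. Reply $(c,j\bmod3)$.
- In rounds $T_0+1,\dots,3T_0$, reply $(c^*,3)$, where $c^*$ is the least label that does not occur in the view with a mark below 3.

From the end of round 2 to the end of round $T_0$, both views contain exactly the initial labels.

Suppose one view is a point mass after round 2. Then the initial types have the form $(c,j)$ and $(c,(j+1)\bmod3)$, and that view is concentrated on the second type. The other view contains marks congruent to $j$ and $j+2$ modulo 3, so the reply to it differs from the second type. Hence no view is a point mass after round 3.

The denominators after rounds 3, 5 and $T_0$ are therefore 3, 5 and $T_0$. In rounds 4 and 6 together, each player sends all initial labels with marks below 3. So the players agree on $c^*$, and $c^*$ is not an initial label.

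The reply is a function of the view alone. Indeed, condition a view on the labels that occur with a mark below 3. After at least $T_0$ rounds, the result has denominator $T_0$. After fewer rounds, this is impossible.

**Payoffs.** Let $K=O(1)$, $K\ge1$, be an upper bound on the entries of the $A_i$. Put $K_1=2KT_0/(2T_0-\frac12)$, so that $K<K_1<\frac32K$. There are three kinds of actions.

- For each label $c$, there is a copy of $\mathcal A$, whose actions have type $(c,0)$. An action $a$ in this copy earns $A_i(a,b)$ against an action $b$ of the same copy. It earns $K_1+U_i^0(a)/(2T_0)$ against type $(c,3)$, and $-2K$ otherwise.
- For each view $\pi$ to which the protocol replies, there is a *table action* of the prescribed type. Against type $\theta$, it earns $-\|e_\theta-\pi\|_2^2/T_0^2$. This is the quadratic scoring rule, so the action is the unique best table action when the view is $\pi$.
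- A *trigger* is either a single action of a copy $c$, or a type $(c,3)$. For each trigger, there is a *responder* of type $(c,1)$. It earns $2K$ against its trigger and $-6K$ otherwise.

If the opponent's first action is a trigger, its responder is the unique best reply in round 2, and it has the prescribed type. In all other cases through round $3T_0$, the table actions have scores in $[-6/T_0,0]$ and the other actions have scores at most $-K/2$. For copy $c^*$, this holds because its best score after $T_0+s$ rounds is $K_1(s-2T_0+\frac12)$. So fictitious play follows the protocol.

After round $3T_0$, copy $c^*$ has scores $U_i^0+K_1/2$, and the process of Theorem 1 begins. The score of $a_i^*$ then grows by at least one per round. All scores outside the copy stay nonpositive. For the responders, this follows from property 4 and $T_0\ge P$.

A sufficiently small change of payoffs preserves the finitely many strict comparisons in the protocol, as well as this linearly growing gap. Within copy $c^*$, it yields a $\zeta$-perturbed score process, so property 3 applies.

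All payoffs lie in $[-n-O(1),O(1)]$. Table actions guarantee $-O(1)$, while the rounds of property 3 pay $-n+O(1)$. An affine rescaling into $(0,1)$ completes the proof. $\square$

## 5 Fictitious Play in Simultaneous First-Price Auctions

Bids are nonnegative multiples of an increment $\delta$. Each item goes to its highest positive bid, and the winner pays that bid. Each item has a fixed priority between the bidders for ties. Valuations are nonnegative and vanish on the empty set.

**Theorem 3** *There is such an auction with $n\le M=O(n\log^2n)$ items, and a pair of monotone submodular valuations, such that the following holds for all sufficiently close valuations.*

1. *The auction is $(1-\widetilde O(1/n),1)$-smooth, and $\mathrm{Opt}=1\pm\widetilde O(1/n)$.*
2. *Every fictitious play whose first bids are zero has long-run average welfare $\widetilde O(1/n)$. The regret of bidder 1 is at least $(1-\widetilde O(1/n))T$ for all large $T$.*

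Monotone submodular valuations form a convex set with nonempty interior. The neighborhood in the theorem therefore contains an open set of submodular profiles.

**Underlying process.** Take the matrices of Theorem 1. Add an action $w$, write $\mathcal B=\mathcal A\cup\{w\}$, and add a column $\bot$ for the first round. For $a\in\mathcal A$, set
$$A_i(a,\bot)=A_i(w,a)=0,\quad A_i(w,\bot)=1,\quad A_i(a,w)=\frac{U_i^0(a)}P,\quad A_i(w,w)=-\frac1{P-1/2}.$$
Extend $\ell$ by zeros. After the first round, both players play $w$ for exactly $P$ rounds. The process of Theorem 1 then starts, and $w$ falls behind linearly by property 2. All of this persists under small perturbations. By property 4:

$(\ast)$ At all times and for every $a\in\mathcal B$, the fraction of past rounds in which player 2 played an action $b$ with $\ell(a,b)>0$ is at most $\pi=O(1/n)$.

**Items.** Let $\Lambda=\log_2n$, $s=\lceil\log_2(N+2)\rceil$ and $z=s(\Lambda+2)$. Set
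$$\kappa_1=z^3/n,\qquad\kappa_2=z^6/n,\qquad\kappa_3=z^9/n,\qquad\delta=z^{12}/n.$$
There is a *prize* $(y,k)$ for every $y\in\mathcal B\cup\{\bot\}$ and level $0\le k\le\Lambda$. Bidder 2 has priority on prizes. Each bidder $i$ also has priority on a *pool* $R_i$, made of copies $R_{i,0},\dots,R_{i,\Lambda+1}$ of $\{1,\dots,2s\}$. Write $R=R_1\cup R_2$.

Give each $y\in\mathcal B\cup\{\bot\}$ a distinct $s$-element subset $\chi(y)\subset\{1,\dots,2s\}$. Put $y_1(a,k)=a$. Let $y_2(b,k)$ be the action $a$ with $\ell(a,b)\ge2^k/n$, or $\bot$ if there is none.

For $a\in\mathcal B$, the *codeword* $C_i(a)\subset R_i$ consists of $\chi(y_i(a,k))$ in $R_{i,k}$ for each $k\le\Lambda$, and $\chi(a)$ in $R_{i,\Lambda+1}$. It has size $z$. The *canonical bid* for $a$ is $\delta$ on $C_i(a)$, on $R_{-i}$ and on the prizes $(y_i(a,k),k)$, and zero elsewhere. The symbol $\bot$ stands for the zero bid, with $C_i(\bot)=\emptyset$.

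**Valuations.** Let $\omega_{1,0}=1/n$ and $\omega_{1,k}=2^{k-1}/n$ for $k\ge1$, and let $\omega_{2,k}=1/n$. Then $\sum_k\omega_{1,k}=1$, and for $a,b\in\mathcal B$,
$$\sum_k\omega_{1,k}\mathbf 1[y_2(b,k)=a]=\ell(a,b).\tag{5}$$
For a bundle $S$ of bidder $i$, let $J_k=S\cap R_{i,k}$ and $Y_k=\{y:(y,k)\in S\}$. For bidder 1, omit $\bot$ from $Y_k$. Define
$$g_{i,k}(S)=(\delta+\omega_{i,k}-s\kappa_1)\mathbf 1[Y_k\ne\emptyset]+\kappa_1\Big|J_k\cup\bigcup_{y\in Y_k}\overline{\chi(y)}\Big|.$$

The matrices $\phi_1=A_1/n+\ell$ and $\phi_2=A_2/n^2$ have entries $O(1/n)$. Define $f_i$ on subsets of $R$ by
$$f_i\big(C_i(a)\cup(R_{-i}\setminus C_{-i}(b))\big)=\kappa_2/2+\phi_i(a,b)$$
for $a\in\mathcal B$ and $b\in\mathcal B\cup\{\bot\}$, and by $f_i=0$ elsewhere. Finally, let
$$\begin{aligned}v_i(S)={}&\sum_{k=0}^\Lambda g_{i,k}(S)+\delta|S\cap R_i|+\tfrac32\delta|S\cap R_{-i}|\\&+\kappa_3\big(z^2-(|S\cap R_i|-z)^2\big)-\kappa_2|S\cap R|^2+f_i(S\cap R).\end{aligned}$$

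The $g_{i,k}$ are coverage functions, and the $\kappa_3$ term is concave in a cardinality. Since $0\le f_i\le\kappa_2$, the second differences of $f_i$ are at most $2\kappa_2$, and the $\kappa_2$ term cancels them. So $v_i$ is submodular. The second line changes marginal values of pool items by $O(z\kappa_3)=o(\delta)$, so $v_i$ is also monotone.

**Lemma 5** *Suppose the first bids were zero, all later bids were canonical, and $(\ast)$ holds. Then every best response is canonical. This holds throughout a neighborhood of $(v_1,v_2)$ that does not depend on the round.*

*Proof* All past bids are at most $\delta$. Bidding more than $\delta$ on an item where one has priority only increases the payment.

An item of $R_{-i}$ has marginal value $(\frac32+o(1))\delta$ for bidder $i$. On it, the bid $\delta$ beats any other bid by at least $\delta/4$ in every round where their outcomes differ. The first round is such a round. Likewise, bidder 1 bids zero on the prizes $(\bot,k)$.

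On any other prize, lowering bidder 1's bid to $\delta$ saves at least $(1-\pi)\delta$ on average and loses at most $2\pi$. This is a strict gain. Thus a best response bids $\delta$ on $R_{-i}$, on some $J\subseteq R_i$ and on some prizes, and zero elsewhere.

Given $J$, the levels contribute separately. We compute the average net gain from prizes at level $k$, writing $\omega=\omega_{i,k}$.

- Bidding on no prize gives zero.
- Bidding on one prize $(y,k)$ gives $\omega-\kappa_1|J_k\setminus\chi(y)|$ times a winning frequency in $[1-\pi,1]$.
- Bidding on several prizes gives at most $\delta+\omega+s\kappa_1-2(1-\pi)\delta\le\omega-\delta/2$.

So the gain never exceeds $\omega$. If $J$ is a codeword, its canonical prize gains at least $(1-\pi)\omega$ and beats every alternative by at least $1/(2n)$.

It remains to compare $J$ with a codeword. If $|J|\ne z$, then $J$ loses at least $\kappa_3$ in the $\kappa_3$ term and gains $O(z^2\kappa_2)$ elsewhere. If $|J|=z$ but $J$ is not a codeword, it loses $\kappa_2/2-O(1/n)$ in $f_i$ and gains $O(z\kappa_1)$ elsewhere. Both are net losses.

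Each comparison has a margin independent of the round, either on average or in every round where the outcomes differ. The conclusion therefore survives a small change of valuations. $\square$

*Proof of Theorem 3* Suppose bidder $i$ uses the canonical bid for $a$ against the bid for $b$. From the pools, she wins $C_i(a)\cup(R_{-i}\setminus C_{-i}(b))$. Each prize she wins at level $k$ yields a net gain of $\omega_{i,k}$, and bidder 2 wins all her prizes. By (5), the utility of bidder $i$ is $A_i(a,b)/n^i$ plus a term independent of $a$.

By Lemma 5 and induction, fictitious play for nearby valuations is a small perturbation of the underlying process. In the rounds of property 3, bidder 1 wins no prize. Her value is then $O(z\delta)=\widetilde O(1/n)$. For all bundles, $v_2=O(z\delta)$ and $v_1\le1+O(z\delta)$. This proves the welfare bound.

The prizes $(a,0),\dots,(a,\Lambda)$ are together worth at least one to bidder 1, for any $a\in\mathcal B$. This gives the estimate of $\mathrm{Opt}$. Bidding $2\delta$ on them would always have won, which proves the regret bound.

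For smoothness, let bidder 2 deviate to zero. Let bidder 1 choose $a\in\mathcal B$ uniformly and bid $2\delta$ on its prizes. Fix any bid profile, and let $x$ be the fraction of $a\in\mathcal B$ for which bidder 2 bids at least $2\delta$ on some prize $(a,k)$. Then $\mathrm{Rev}\ge2\delta|\mathcal B|x\ge x$. The deviation earns at least
$$1-x-2\delta(\Lambda+1)\ge(1-\widetilde O(1/n))\,\mathrm{Opt}-\mathrm{Rev}.\qquad\square$$

## 6 Conclusion

We have shown that fictitious play can correct the errors that would otherwise end its miscoordination. Consequently, neither infrequent switching nor vanishing regret holds for generic payoffs, and smoothness gives no constant-factor welfare guarantee for this dynamic.

Our games are large and their neighborhoods are small. We do not treat arbitrary weighted priors, and the bid increment $\widetilde\Theta(1/M)$ is chosen together with the valuations. It would be interesting to find the smallest games with robust linear regret, and to determine the welfare of fictitious play for fixed generic valuations as the increment tends to zero.

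## References

[1] J. Abernethy, J. Lazarsfeld, and A. Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.

[2] C. H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development*, 1973.

[3] G. W. Brown. Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*, 1951.

[4] C. Daskalakis and Q. Pan. A counter-example to Karlin's strong conjecture for fictitious play. In *FOCS*, 2014.

[5] I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data. *Annals of Mathematics*, 2003.

[6] D. Fudenberg and D. M. Kreps. Learning mixed equilibria. *Games and Economic Behavior*, 1993.

[7] D. Fudenberg and D. K. Levine. Consistency and cautious fictitious play. *Journal of Economic Dynamics and Control*, 1995.

[8] P. W. Goldberg, R. Savani, T. B. Sørensen, and C. Ventre. On the approximation performance of fictitious play in finite games. arXiv:1103.1040, 2011.

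[9] B. Heymann. On the role of tie-breaking rules in the convergence of fictitious play for symmetric first-price auctions. arXiv:2609.18848, 2026.

[10] B. Heymann and P. Mertikopoulos. An empirical study of fictitious play for estimating Nash equilibria in first-price auctions with correlated values. arXiv:2606.16389, 2026.

[11] D. Monderer, D. Samet, and A. Sela. Belief affirming in learning processes. *Journal of Economic Theory*, 1997.

[12] Nguyễn Kim Thắng. A bandit learning algorithm and applications to auction design. In *NeurIPS*, 2020.

[13] G. Ostrovski and S. van Strien. Payoff performance of fictitious play. arXiv:1308.4049, 2013.

[14] T. Roughgarden, V. Syrgkanis, and É. Tardos. The price of anarchy in auctions. *Journal of Artificial Intelligence Research*, 2017.

[15] L. S. Shapley. Some topics in two-person games. In *Advances in Game Theory*, 1964.

[16] V. Syrgkanis and É. Tardos. Composable and efficient mechanisms. In *STOC*, 2013.

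[17] Y. Viossat and A. Zapechelnyuk. No-regret dynamics and fictitious play. arXiv:1207.0660, 2012.

[18] Y. Wang. Tie-breaking agnostic lower bound for fictitious play. arXiv:2507.09902, 2025.

[19] H. P. Young. The evolution of conventions. *Econometrica*, 1993.
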